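# Inertial Parameters up to One for iPALM and iSPALM with Orthogonality and Sparsity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the inertial proximal alternating linearized minimization algorithm (iPALM) and of its stochastic variant iSPALM requires an inertial parameter $\alpha<\frac12$ when the nonsmooth terms are nonconvex. These terms, however, are rarely arbitrary. Typically they enforce orthogonality or sparsity.

In this paper, we show that both cases admit every $\alpha<1$, without restarts or line searches, but at very different prices. On Stiefel manifolds, a step size of order $1-\alpha$ suffices, as in the convex case. For hard thresholding, and more generally for any penalty depending monotonically on the support, we prove convergence for step sizes of order $(1-\alpha)^3/\log\frac{2}{1-\alpha}$, independently of the dimension. The exponent three is optimal, since iPALM can cycle with step sizes of order $(1-\alpha)^3$ even if the smooth term is strongly convex. In contrast, for finite unions of lines no step size guarantees convergence once $\alpha>\frac12$.

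## 1 Introduction

The proximal alternating linearized minimization algorithm (PALM) of Bolte, Sabach and Teboulle [3] is a standard tool for nonsmooth and nonconvex problems with block structure. Pock and Sabach [19] equipped it with inertial steps (iPALM), and Driggs et al. [5] with variance-reduced gradient estimators. Hertrich and Steidl [9] combined both in the algorithm iSPALM, see also [7]. They used it to train proximal neural networks [8], whose weights lie on Stiefel manifolds.

For convex nonsmooth terms, the deterministic inertial methods converge for every inertial parameter $\alpha<1$ with step sizes proportional to $1-\alpha$ [18, 19]. For nonconvex terms, the proofs require $\alpha<\frac12$, see [4, 9, 19] and the related conditions in [10, 11]. In [9, Section 7.1], the range $\alpha\ge\frac12$ is left open for iSPALM, and divergence is reported for $\alpha>\frac12$.

Larger parameters are known to be possible for semiconvex terms [17], or if the algorithm is safeguarded by a descent test [15]. Hard thresholding with momentum was analyzed under restricted isometry type assumptions in [12], and projection methods with momentum for nonconvex sets were recently studied in [13]. We are not aware of a general convergence result for the unmodified iteration with a sparsity constraint and $\alpha$ close to one.

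In this paper, we ask whether the bound $\frac12$ is needed for the nonconvex terms to which these algorithms are actually applied, and how small the step size $1/\tau$ must be beyond it. Up to smoothness and variance constants, the answers are as follows.

1. For Stiefel manifolds and convex functions, iSPALM converges for all $\alpha<1$ if $\tau\gtrsim(1-\alpha)^{-1}$ (Theorem 4.2).
2. If sparsity terms are present, it converges for all $\alpha<1$ if $\tau\gtrsim(1-\alpha)^{-3}\log\frac2{1-\alpha}$ (Theorems 5.4 and 5.5).
3. For the constraint $\|x\|_0\le s$, the condition $\tau\gtrsim(1-\alpha)^{-3}$ is necessary (Theorem 6.2).
4. For finite unions of lines in the plane and $\alpha>\frac12$, no value of $\tau$ suffices (Proposition 6.3).

Our main results are the second and the third one. The difficulty is that thresholding creates velocity. A coordinate that is set to zero jumps, and the inertial step throws it back with opposite sign, where it can displace another coordinate. We therefore replace the usual one-step descent estimate by an analysis of the time intervals that a coordinate spends in the support. We show that a chain of rebounds dies out unless the gradient varies, and we control this variation by a Rademacher–Menshov argument.

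Section 2 fixes the notation and the class of nonsmooth terms. In Section 3, we recall the algorithms and derive some basic estimates. Orthogonality constraints are treated in Section 4 and sparsity in Section 5. Section 6 contains the counterexamples, and Section 7 our conclusions.

## 2 Preliminaries

By $\|\cdot\|$ we denote the Euclidean or Frobenius norm, by $\|\cdot\|_{\mathrm{op}}$ the spectral norm, and we set $t_+:=\max(t,0)$. The letters $c,C$ stand for positive absolute constants, which may change from line to line. For a proper, lower semicontinuous function $f$ that is bounded from below, let
$$\operatorname{prox}^f_\tau(w):=\operatorname*{argmin}_x\big\{\tfrac\tau2\|x-w\|^2+f(x)\big\}.$$
Every $x\in\operatorname{prox}^f_\tau(w)$ satisfies $\tau(w-x)\in\partial f(x)$, where $\partial$ is the limiting subdifferential [20]. The indicator function of a set $\mathcal S$ is $\iota_{\mathcal S}$, and $\mathrm{St}(d,n):=\{X\in\mathbb R^{d\times n}:X^{\mathsf T}X=I\}$ is the Stiefel manifold.

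**Definition 2.1 (Admissible Functions).** A *sparsity function* on $\mathbb R^n$ has the form
$$f(x)=\psi(\operatorname{supp}x)+\iota_{\{x_j\ge0\text{ for all }j\in\mathcal P\}}(x).$$
Here $\mathcal P\subseteq\{1,\dots,n\}$, and $\psi$ is a set function with values in $[0,\infty]$ such that $\psi(\emptyset)=0$ and $\psi(S)\le\psi(S')$ for $S\subseteq S'$.

A function is *admissible* if it is a sum of terms acting on disjoint groups of variables, each of which is

- a proper, convex, lower semicontinuous function that is bounded from below,
- the indicator function of a Stiefel manifold, or
- a sparsity function.

We write $f_c$ for the sum of the terms of the first kind and $f_s$ for the sum of those of the third kind.

Sparsity functions include $\lambda\|x\|_0$, the constraint $\|x\|_0\le s$, its nonnegative version from [3, 19], and group, tree or graph sparsity constraints. Note that $f_s$ is again a sparsity function.

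For $g^0,\dots,g^T\in\mathbb R^n$ and $N\in\mathbb N$, we define a seminorm by
$$[g]_N^2:=\sum_{j=1}^n\max\sum_m|g_j^{l_m}-g_j^{k_m}|^2.$$
The maximum is taken, for each coordinate separately, over all $0\le k_1<l_1\le k_2<l_2\le\dots\le T$ with $l_m-k_m\le N$. Clearly $[g]_N^2\le4\sum_k\|g^k\|^2$. We also need a well-known variational form of the Rademacher–Menshov inequality, cf. [14].

**Lemma 2.2.** *We have*
$$[g]_N^2\le2(1+\log_2N)^2\max_{1\le\ell\le N}\ \sum_{m\ge0:\,(m+1)\ell\le T}\|g^{(m+1)\ell}-g^{m\ell}\|^2.$$

*Proof.* Every interval with integer endpoints and length at most $N$ splits into dyadic intervals $[m2^r,(m+1)2^r]$, with at most two of each length $2^r\le N$. Nonoverlapping intervals use different dyadic intervals. Split each increment accordingly and apply the triangle inequality in $\ell^2$ to the sum over $r$. ∎

## 3 iPALM and iSPALM

We consider $F(x)=H(x)+f(x)$, where $x=(x_1,x_2)$ and $f(x)=f_1(x_1)+f_2(x_2)$. Throughout the paper,
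$$\alpha\in[\tfrac12,1),\qquad\varepsilon:=1-\alpha,\qquad d^k:=x^k-x^{k-1}.$$
We use the algorithm from [9] with constant $\alpha$ and $\tau$. If the gradient estimator $\tilde\nabla$ is exact, it is iPALM.

> **Algorithm (iSPALM).** Input: $x^{-1}=x^0\in\operatorname{dom}f$, parameters $\alpha$, $\tau>0$ and $\beta_i^k\in[0,1]$. For $k=0,1,\dots$, set $z_i^k=x_i^k+\beta_i^kd_i^k$, $i=1,2$, and
> $$\begin{aligned}x_1^{k+1}&\in\operatorname{prox}_\tau^{f_1}\big(x_1^k+\alpha d_1^k-\tfrac1\tau\tilde\nabla_{x_1}H(z_1^k,x_2^k)\big),\\ x_2^{k+1}&\in\operatorname{prox}_\tau^{f_2}\big(x_2^k+\alpha d_2^k-\tfrac1\tau\tilde\nabla_{x_2}H(x_1^{k+1},z_2^k)\big).\end{aligned}$$

Let $\xi^k$ be the difference between the pair of estimated gradients in step $k$ and the pair of exact gradients at the same points.

**Assumption 3.1.**

(i) The functions $f_1,f_2$ are admissible. The function $H$ is bounded from below and has an $M$-Lipschitz gradient, $M>0$.

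(ii) For every Stiefel variable $X$, we have $\|\nabla_XH\|_{\mathrm{op}}\le G$ on $\operatorname{dom}f$. If there is no such variable, we set $G=0$.

(iii) The iterates are square integrable, and there are $V_0,V\ge0$ such that for all $T$,
$$\mathbb E\sum_{k=0}^T\|\xi^k\|^2\le V_0+V\,\mathbb E\sum_{k=0}^T\|d^{k+1}\|^2.$$

**Remark 3.2.** The inequality in (iii) holds for every inertial variance-reduced estimator in the sense of [9, Definition 4.6], in particular for SARAH. Indeed, summing the two inequalities of that definition gives $V=3(V_1+V_\Upsilon/\rho)$ and $V_0=\mathbb E\|\xi^0\|^2+\mathbb E(\Upsilon_1)/\rho$. For iPALM we have $V=V_0=0$. □

We abbreviate
$$L:=M+\sqrt V,\qquad\Delta:=F(x^0)-\inf H-\inf f+V_0/L.$$
Writing the pair of estimated gradients as $\nabla H(x^k)+e^k$, the iteration becomes
$$x^{k+1}\in\operatorname{prox}_\tau^f(w^k),\qquad w^k:=x^k+\alpha d^k+g^k,\qquad d^0=0,\tag{1}$$
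with
$$g^k=-\tfrac1\tau\big(\nabla H(x^k)+e^k\big).\tag{2}$$
For fixed $T$, we set
$$D:=\sum_{k=0}^T\|d^{k+1}\|^2,\qquad\mathcal E:=\sum_{k=0}^T\|e^k\|^2,\qquad W:=\sum_{k=0}^T\langle g^k,d^{k+1}\rangle.$$
By (2) and the descent lemma,
$$\tau W\le H(x^0)-H(x^{T+1})+\tfrac M2D+\sqrt{\mathcal ED}.\tag{3}$$

**Lemma 3.3.** *Under Assumption 3.1 and for $\tau\ge L$, we have*
$$\mathbb E\,\mathcal E\le2V_0+4L^2\,\mathbb ED,\qquad\sum_{k=1}^{T+1}\mathbb E\operatorname{dist}(0,\partial F(x^k))^2\le26\tau^2\,\mathbb ED+4V_0.$$

*Proof.* The first claim follows from
$$\|e^k\|\le\|\xi^k\|+M\big(\|d^k\|^2+\|d^{k+1}\|^2\big)^{1/2}.\tag{4}$$
Further, $\tau(w^k-x^{k+1})+\nabla H(x^{k+1})\in\partial F(x^{k+1})$, so that
$$\operatorname{dist}(0,\partial F(x^{k+1}))\le\tau\|d^k\|+(\tau+M)\|d^{k+1}\|+\|e^k\|.\tag{5}$$
The squares of the right-hand sides sum to at most $18\tau^2D+2\mathcal E$. ∎

## 4 Convergence Analysis for Orthogonality Constraints

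Extrapolating two points of the Stiefel manifold never produces a singular value below one. For this reason the manifold behaves almost like a convex set in (1), however large the steps are.

**Lemma 4.1.** *Let $X,X^-\in\mathrm{St}(d,n)$ and $Y=X+\alpha(X-X^-)+B_0+B_1$ with $\|B_0\|_{\mathrm{op}}\le\gamma$. If $X^+$ is a projection of $Y$ onto $\mathrm{St}(d,n)$ and $Z:=X^+-X$, then*
$$\langle Y-X,Z\rangle\ge(1-\tfrac\gamma2)\|Z\|^2-\|B_1\|\|Z\|.$$

*Proof.* Every projection is a polar factor, i.e., $Y=X^+S$ with $S=(Y^{\mathsf T}Y)^{1/2}$. Since $Z^{\mathsf T}Z=2I-X^{\mathsf T}X^+-(X^+)^{\mathsf T}X$, we obtain
$$\langle Y-X,Z\rangle=\tfrac12\operatorname{tr}(SZ^{\mathsf T}Z)+\tfrac12\|Z\|^2.$$
For every vector $v$, we have $\|(1+\alpha)Xv-\alpha X^-v\|\ge\|v\|$. Hence all singular values of $Y-B_1$ are at least $1-\gamma$. By Mirsky's inequality [16], the vectors of ordered singular values of $Y$ and $Y-B_1$ have distance at most $\|B_1\|$. Thus $S\succeq(1-\gamma)I-E$ for a symmetric matrix $E$ with $\|E\|\le\|B_1\|$. The claim follows from $\|Z^{\mathsf T}Z\|\le\|Z\|_{\mathrm{op}}\|Z\|\le2\|Z\|$. ∎

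For the convex variables, the subgradient inequality gives
$$\langle\alpha d^k+g^k,d^{k+1}\rangle\ge\|d^{k+1}\|^2+\tfrac1\tau\big(f_c(x^{k+1})-f_c(x^k)\big).$$
Let $D'$ and $W'$ be the contributions of the convex and Stiefel variables to $D$ and $W$. We sum the last inequality and that of Lemma 4.1 over $k$ and use $\langle d^k,d^{k+1}\rangle\le\frac12\|d^k\|^2+\frac12\|d^{k+1}\|^2$. This yields
$$\big(\varepsilon-\tfrac G{2\tau}\big)D'\le W'+\tfrac1\tau\big(f_c(x^0)-f_c(x^{T+1})+\sqrt{\mathcal ED}\big).\tag{6}$$

**Theorem 4.2 (Convergence of iSPALM on Stiefel Manifolds).** *Let Assumption 3.1 hold, and suppose that $f$ has only convex and Stiefel terms. If $\tau\ge(G+9L)/\varepsilon$, then*
$$\sum_{k\ge1}\mathbb E\|d^k\|^2\le\frac{2\Delta}{\varepsilon\tau},\qquad\sum_{k\ge1}\mathbb E\operatorname{dist}(0,\partial F(x^k))^2\le\frac{56\tau\Delta}\varepsilon.$$

*Proof.* By (3), (6) and $2\sqrt{\mathcal ED}\le\frac1{2L}\mathcal E+2LD$, we have
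$$\big(\varepsilon\tau-\tfrac{G+M}2-2L\big)D\le F(x^0)-\inf F+\tfrac1{2L}\mathcal E.$$
Taking expectations and using Lemma 3.3 gives $\frac12\varepsilon\tau\,\mathbb ED\le\Delta$. The second claim follows from the same lemma. ∎

**Remark 4.3.** The feasible set for training proximal neural networks in [9, Section 7.3] is a product of Stiefel manifolds and convex sets. Hence, for a loss satisfying Assumption 3.1, these constraints impose no restriction beyond $\alpha<1$. □

## 5 Convergence Analysis for Sparsity Constraints

### 5.1 Inertial Hard Thresholding

The proofs for $\alpha<\frac12$ compare $x^{k+1}$ with $x^k$ in the definition of the proximal mapping. For sparsity functions there is a better competitor.

**Lemma 5.1.** *Let $f$ be a sparsity function, and let $x\in\operatorname{dom}f$ and $x^+\in\operatorname{prox}_\tau^f(w)$ have the supports $S$ and $S^+$. Then $x_j^+=w_j$ for $j\in S^+$, and*
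$$\sum_{j\in S\setminus S^+}\big(\operatorname{sign}(x_j)w_j\big)_+^2\le\sum_{j\in S^+\setminus S}(x_j^+)^2+\tfrac2\tau\big(f(x)-f(x^+)\big).$$

*Proof.* Replacing a nonzero entry $x_j^+$ by $w_j$, or by $(w_j)_+$ if $j\in\mathcal P$, does not increase $f$. This proves the first claim. Now let $\tilde x$ be equal to $x^+$ on $S\cap S^+$, equal to $\operatorname{sign}(x_j)(\operatorname{sign}(x_j)w_j)_+$ on $S\setminus S^+$, and zero elsewhere. Then $f(\tilde x)\le f(x)$, and comparing $x^+$ with $\tilde x$ gives the second claim. ∎

Next we bound the motion of the iterates on all time scales up to order $\varepsilon^{-2}$. Let
$$D_\ell:=\sum_{m\ge0:\,(m+1)\ell\le T+1}\|x^{(m+1)\ell}-x^{m\ell}\|^2,$$
so that $D_1=D$ and $D_\ell\le\ell D$. By $\|\cdot\|_{(k)}$ we denote the norm of the restriction to $\operatorname{supp}x^k\cup\operatorname{supp}x^{k+1}$.

**Proposition 5.2.** *There is an absolute constant $N_0\ge4$ such that the following holds for $N:=\lceil N_0\varepsilon^{-2}\rceil$. Let $f$ be a sparsity function and $x^0\in\operatorname{dom}f$, and let (1) hold with arbitrary vectors $g^0,\dots,g^T$. Set*
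$$\varphi:=\tfrac1\tau\big(f(x^0)-f(x^{T+1})\big)_+,\qquad B:=[g]_N^2+\|g^0\|_{(0)}^2+\|g^T\|_{(T)}^2.$$
*Then*
$$c\,\varepsilon^3D_\ell\le W+C\varphi+C\varepsilon^{-3}B\qquad\text{for all }1\le\ell\le N.$$

*Proof.* We consider one coordinate at a time and omit its index. An *excursion* is a maximal set of consecutive times $\{a+1,\dots,b\}\subseteq\{0,\dots,T+1\}$ at which $x^k\neq0$. With each excursion we associate

- the *entry value* $p:=d^{a+1}$, which equals $x^{a+1}$ if $a\ge0$ and zero if $a=-1$,
- the *exit value* $q:=(\operatorname{sign}(x^b)w^b)_+$, where $q:=0$ if $b=T+1$,
- the *window* $I:=\{a,\dots,b+1\}\cap\{0,\dots,T\}$,
- the numbers $\gamma:=\max_{k\in I}|g^k|$ and $\omega:=\max\{|g^k-g^l|:k,l\in I,\ |k-l|\le N\}$.

Two windows of the same coordinate share at most an endpoint. By Lemma 5.1,
$$d^{k+1}=\alpha d^k+g^k\quad\text{for }\max(a,0)\le k<b.\tag{7}$$

We call an excursion *regular* if $a\ge0$, $b<T$, $b+1-a\le N$ and $\omega<\gamma/2$. In this case $g^k$ has constant sign and $|g^k|>\gamma/2$ on $I$. A regular excursion is called *downhill* if $p$ has this sign too.

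For regular excursions, we set $\lambda:=\omega$ and $v^k:=0$. For irregular ones, we set $\lambda:=\gamma$ and $v^k:=d^k-\alpha^{k-a-1}p$ for $a<k\le b$, and $v^k:=0$ otherwise. Then, on irregular excursions,
$$v^{a+1}=0,\qquad g^k=v^{k+1}-\alpha v^k\quad\text{for }a<k<b.\tag{8}$$
Summing over all excursions of all coordinates, we define
$$J:=\sum(p^2+q^2),\qquad\Lambda:=\sum\lambda^2,\qquad U:=\sum\|v\|^2,$$
where $\|v\|^2=\sum_k(v^k)^2$. The constants in Steps 1–4 do not depend on $N_0$.

**1. Single excursions.** On every excursion, we have $\operatorname{sign}(x^k)d^k\ge-\gamma/\varepsilon$. This is clear for $k=a+1$ and whenever $x^k$ and $x^{k-1}$ have opposite signs. Otherwise it follows inductively from (7) and $\alpha\gamma/\varepsilon+\gamma=\gamma/\varepsilon$. Since $w^b=x^b+\alpha d^b+g^b$, we conclude
$$|x^b|\le q+\gamma/\varepsilon\qquad\text{if }b\le T.\tag{9}$$

Now consider a regular excursion, say with $g^k>0$ on $I$. Once $d^k$ is positive, it stays positive up to time $b$. Since $x^a=0$, this shows
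$$x^b>0\quad\Longrightarrow\quad d^b>0\text{ and }q\ge x^b.\tag{10}$$
Further, $d^k\ge\alpha^{k-a-1}p$ for $a<k\le b$, and $d^{b+1}=-x^b$. Hence the negative ones among $d^{a+1},\dots,d^{b+1}$ have total modulus at most $|p|/\varepsilon+q$. The same holds for the positive ones, because all these increments sum to zero.

If the excursion is downhill, then $d^k>0$ for $a<k\le b$. Summing (7) gives $q=p+\alpha x^b+\sum_{k=a+1}^bg^k$. Thus, for either sign of $g$, downhill excursions satisfy
$$|p|\le|x^b|\le q,\qquad|p|+\alpha|x^b|\le q.\tag{11}$$

Let $K:=\{a+1,\dots,b+1\}\cap\{1,\dots,T+1\}$ and $P:=2(|p|+q+\lambda)/\varepsilon$. We claim that every excursion satisfies
$$\sum_{k\in K}|d^k-v^k|\le P,\qquad\sum_{k\in K}g^{k-1}d^k\ge\varepsilon\|v\|^2-\lambda P.\tag{12}$$
In the regular case, the first inequality was just shown. The second one follows from it, since subtracting $g^a$ from all $g^{k-1}$ does not change the sum. In the irregular case, the first inequality follows from the definition of $v$ and (9). The second one then follows from (8) and $\sum_k(v^{k+1}-\alpha v^k)v^{k+1}\ge\varepsilon\|v\|^2$.

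**2. Entries are smaller than exits.** Set $t:=\alpha\min(|x^b|,q)$. For a downhill excursion, (11) and $\alpha\ge\frac12$ give $|p|+t\le q$, $|p|\le\frac23q$ and $t\le\alpha q$. Therefore
$$\begin{aligned}p^2+t^2&\le\max(\tfrac23,\alpha)\,q^2\le(1-\tfrac{2\varepsilon}3)q^2&&\text{for downhill excursions},\\ t^2&\le\alpha^2q^2\le(1-\tfrac{2\varepsilon}3)q^2&&\text{for all others}.\end{aligned}\tag{13}$$

Consider an excursion that is not downhill. If another one ends at time $a-1$, we call it the predecessor and mark its quantities by a minus sign. Otherwise we set $t_-=\lambda_-=0$. We show that
$$|p|\le t_-+2\max(\lambda,\lambda_-)/\varepsilon.\tag{14}$$
For $a=-1$ there is nothing to prove. For $a\ge0$, we have $p=g^a+\alpha d^a$ and distinguish three cases.

- *There is no predecessor.* Then $p=g^a$. The excursion is irregular, as it would otherwise be downhill. Hence $|p|\le\lambda$.
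- *There is a predecessor, and one of the two excursions is irregular.* Then $\gamma_-\le2\max(\lambda,\lambda_-)$, because a regular predecessor satisfies $\gamma_-\le2|g^a|\le2\gamma$. By (9), we get $|p|\le\gamma_-+\alpha|x^{a-1}|\le t_-+\gamma_-/\varepsilon$.
- *Both are regular.* As both windows contain $a$, we may assume that $g^k>0$ on both. Then $p=g^a-\alpha x^{a-1}<0$. Hence $x^{a-1}>0$, and (10) yields $|p|\le\alpha x^{a-1}=t_-$.

This proves (14), and consequently $p^2\le(1+\frac\varepsilon3)t_-^2+C\varepsilon^{-3}(\lambda^2+\lambda_-^2)$. Each excursion is the predecessor of at most one other. Summing up and using (13), we obtain
$$\sum p^2\le(1-\tfrac\varepsilon3)\sum q^2+C\varepsilon^{-3}\Lambda.$$
On the other hand, summing the inequality of Lemma 5.1 over all steps gives $\sum q^2\le\sum p^2+2\varphi$. Together,
$$J\le C\big(\varepsilon^{-4}\Lambda+\varepsilon^{-1}\varphi\big).\tag{15}$$

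**3. Bound on $\Lambda$.** We have $\lambda\le2\omega$, except for irregular excursions with $\omega<\gamma/2$. Consider such an excursion and a time $k_*\in I$ with $|g^{k_*}|=\gamma$. For all $k\in I$ with $|k-k_*|\le N$, the numbers $g^k$ have the same sign and modulus larger than $\gamma/2$.

If $\max I-\min I<N$, irregularity means that $a=-1$ or $b\ge T$. Then $\gamma\le2|g^0|$ or $\gamma\le2|g^T|$, respectively, and the coordinate contributes to the corresponding boundary term in $B$. Each coordinate has at most one excursion of either kind.

Otherwise, there are $N-2\ge N/2$ consecutive times $k$ with $a<k<b$ and $|k-k_*|\le N$. We sum $g^k=(v^{k+1}-v^k)+\varepsilon v^k$ over these times and find
$$\tfrac14N\gamma\le(2+\varepsilon\sqrt N)\|v\|\le2\varepsilon\sqrt N\|v\|.$$
Since $\sum\omega^2\le[g]_N^2$, we arrive at
$$\varepsilon^{-4}\Lambda\le\frac{64}{N_0}U+4\varepsilon^{-4}B.\tag{16}$$

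**4. Bound on $U$.** The sets $K$ of one coordinate are disjoint and contain all $k$ with $d^k\ne0$. Moreover, $\lambda P/\varepsilon\le p^2+q^2+4\varepsilon^{-4}\lambda^2$. Hence (12) and (15) imply
$$U\le\varepsilon^{-1}W+C_1\big(\varepsilon^{-4}\Lambda+\varepsilon^{-1}\varphi\big)$$
with an absolute constant $C_1\ge1$. We now fix $N_0:=128C_1$. Then (16) yields
$$\tfrac\varepsilon2U\le W+C\varphi+C\varepsilon^{-3}B.\tag{17}$$

**5. Bound on $D_\ell$.** An excursion with $m\ell\le a$ and $b+1\le(m+1)\ell$ contributes zero to $x^{(m+1)\ell}-x^{m\ell}$. So at most two excursions contribute to each such increment. By the first inequality in (12) and the Cauchy–Schwarz inequality,
$$D_\ell\le4\ell U+4\sum P^2\le C\varepsilon^{-2}(U+J+\Lambda).$$
With (15) and (16), this gives $\varepsilon^3D_\ell\le C(\varepsilon U+\varphi+\varepsilon^{-3}B)$. Inserting (17) completes the proof. ∎

### 5.2 Convergence of iSPALM and iPALM

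We return to general admissible functions and require
$$\tau\ge\frac G{1-\alpha}+\frac{C_0L}{(1-\alpha)^3}\log\frac2{1-\alpha},\tag{18}$$
where $C_0$ is a sufficiently large absolute constant. The constants $c,C$ below do not depend on $C_0$. Let $b_k:=\|\nabla H(x^k)\|_{(k)}^2$, where only the variables of $f_s$ are counted.

**Lemma 5.3.** *Let Assumption 3.1 (i), (ii) and (18) hold. Then every sequence satisfying (1) and (2), with $x^0\in\operatorname{dom}f$ and arbitrary errors $e^k$, fulfills*
$$\begin{aligned}c\,\varepsilon^3\tau D\le{}&(H+f_c)(x^0)-(H+f_c)(x^{T+1})+C\big(f_s(x^0)-f_s(x^{T+1})\big)_+\\&+\frac C{\varepsilon^3\tau}(\mathcal E+b_0+b_T).\end{aligned}$$

*Proof.* Let $D_*:=\max_{\ell\le N}D_\ell\ge D$. The convex and Stiefel variables contribute at most $\varepsilon^3ND'\le C\varepsilon D'$ to $\varepsilon^3D_\ell$. We add (6) to the estimate of Proposition 5.2 for the remaining variables and obtain
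$$c\,\varepsilon^3\tau D_*\le\tau W+f_c(x^0)-f_c(x^{T+1})+\sqrt{\mathcal ED}+C\tau\varphi+C\varepsilon^{-3}\tau B.$$
By (2), Lemma 2.2 applied to $(\nabla H(x^k))_k$, and $[e]_N^2\le4\mathcal E$, we have
$$\tau^2B\le C\big(M^2\log^2(2/\varepsilon)\,D_*+\mathcal E+b_0+b_T\big).$$
We insert this and (3), and use $2\sqrt{\mathcal ED}\le\frac c4\varepsilon^3\tau D_*+\frac C{\varepsilon^3\tau}\mathcal E$. For large $C_0$, condition (18) allows us to absorb all multiples of $D_*$ into the left-hand side. ∎

**Theorem 5.4 (Convergence of iSPALM).** *Under Assumption 3.1 and (18), the iterates of iSPALM satisfy*
$$\sum_{k\ge1}\mathbb E\|d^k\|^2\le\frac{C\Delta}{\varepsilon^3\tau},\qquad\sum_{k\ge1}\mathbb E\operatorname{dist}(0,\partial F(x^k))^2\le\frac{C\tau\Delta}{\varepsilon^3}.$$
*In particular, $\operatorname{dist}(0,\partial F(x^k))\to0$ almost surely. For $t$ drawn uniformly from $\{1,\dots,T\}$, we have $\mathbb E\operatorname{dist}(0,\partial F(x^t))^2=O(1/T)$.*

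*Proof.* Let $h_k:=H(x^k)-\inf H$. The descent lemma gives $\|\nabla H(x^k)\|^2\le2Mh_k$. Hence $b_0\le2Mh_0$ and $b_T\le4Mh_{T+1}+2M^2D$. For large $C_0$, the total coefficient of $h_{T+1}$ in Lemma 5.3 is nonpositive, so this term can be dropped. Taking expectations and using Lemma 3.3, we get
$$c\,\varepsilon^3\tau\,\mathbb ED\le C\Delta+\frac{CL^2}{\varepsilon^3\tau}\mathbb ED.$$
By (18), the last term can be absorbed. Now let $T\to\infty$ and apply Lemma 3.3 once more. ∎

In the deterministic case the whole sequence converges. We use the nonsmooth Łojasiewicz inequality [2]: if $F$ is lower semicontinuous and semi-algebraic, $\mathcal B$ is bounded and $F^*\in\mathbb R$, then there are $\theta\in[\frac12,1)$ and $K,\eta>0$ such that
$$(F(x)-F^*)^\theta\le K\operatorname{dist}(0,\partial F(x))\quad\text{for all }x\in\mathcal B\text{ with }0<F(x)-F^*<\eta.\tag{19}$$
Since we have no monotone Lyapunov function, we apply the argument of [1] to tail sums.

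**Theorem 5.5 (Convergence of iPALM).** *Let Assumption 3.1 (i), (ii) and (18) hold with $L=M$, and let $F$ be semi-algebraic. Then every bounded sequence generated by iPALM has finite length and converges to a critical point of $F$.*

*Proof.* Here $K$ denotes constants that are independent of $k$ and $T$. By Theorem 5.4,
$$\delta_k^2:=\|d^{k-1}\|^2+\|d^k\|^2+\|d^{k+1}\|^2\to0.$$
Lemma 5.1 gives $f_s(x^{k+1})-f_s(x^k)\le\frac\tau2\|d^{k+1}\|^2$. As $f_s$ takes only finitely many values, $f_s(x^k)$ is eventually constant.

For the variables of $f_s$, we have $g^j=d^{j+1}-\alpha d^j$ on $\operatorname{supp}x^{j+1}$. Using this for $j=k-1,k$ together with (2), (4) and the Lipschitz continuity of $\nabla H$, we obtain $b_k\le K\delta_k^2$.

The sequence $(x^j)_{j\ge k}$ satisfies (1) and (2) with zero initial velocity if we replace $e^k$ by $e^k-\tau\alpha d^k$. By (4), its errors fulfill $\mathcal E\le4M^2D+K\delta_k^2$. Hence Lemma 5.3 and (18) give, for large $k$ and $T\ge k$,
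$$c\,\varepsilon^3\tau\sum_{j=k+1}^{T+1}\|d^j\|^2\le F(x^k)-F(x^{T+1})+K(\delta_k^2+\delta_T^2).$$
Letting first $T\to\infty$ and then $k\to\infty$, we see that $F(x^k)$ converges to some $F^*$. Moreover, $R_k:=\sum_{j\ge k-1}\|d^j\|^2$ satisfies
$$R_k\le K(F(x^k)-F^*)_++K\delta_k^2.$$
By (4), (5) and (19), we get $R_k^\theta\le K\delta_k$ for large $k$. Since $\delta_k^2=R_k-R_{k+3}$, concavity of $t\mapsto t^{1-\theta}$ yields
$$\delta_k\le K\frac{R_k-R_{k+3}}{R_k^\theta}\le\frac K{1-\theta}\big(R_k^{1-\theta}-R_{k+3}^{1-\theta}\big)$$
whenever $\delta_k>0$. Thus $\sum_k\delta_k<\infty$, and $x^k$ converges to some $x^*$.

Comparing $x^{k+1}$ with $x^*$ in (1) gives $\limsup_kf(x^k)\le f(x^*)$. Hence $F(x^k)\to F(x^*)$, and $0\in\partial F(x^*)$ follows from (5). ∎

**Remark 5.6.** The block structure enters only through (4). All results of Sections 4 and 5 hold for $m$ blocks if $M$ is replaced by $\sqrt m\,M$. □

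## 6 Counterexamples

In this section, we consider iPALM with $\beta_i^k=\beta\in[0,1]$, $f_1=\iota_{\mathcal S}$ for a closed cone $\mathcal S\subseteq\mathbb R^n$, and $f_2=0$ on $\mathbb R$. We look for orbits with a cyclic symmetry, an idea used for the smooth heavy-ball method in [6]. The second block serves only to start such an orbit from rest.

**Lemma 6.1.** *Let $A$ be symmetric and positive definite with $\tau\|A\|_{\mathrm{op}}<M$. Let $(u^k)_{k\ge0}\subseteq\mathcal S$ satisfy $\inf_k\|u^k\|>0$, and suppose that for $k\ge1$ the point $u^{k+1}$ is the unique projection onto $\mathcal S$ of*
$$(1+\alpha)u^k-\alpha u^{k-1}-A\big((1+\beta)u^k-\beta u^{k-1}\big).\tag{20}$$
*Then there is a smooth, strongly convex function $H$ with $M$-Lipschitz gradient such that iPALM, started at $(u^0,0)$, generates $x_1^k=u^k$. Moreover, $\inf_{k\ge1}\operatorname{dist}(0,\partial F(x^k))>0$.*

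The proof is given in Appendix A.

### 6.1 Optimality of the Exponent Three

**Theorem 6.2 (Cycles of iPALM).** *There is $\alpha_0<1$ such that the following holds for all $\alpha\in[\alpha_0,1)$, $\beta\in[0,1]$ and*
$$0<\tau\le\frac M{1300\,(1-\alpha)^3}.$$
*For a suitable $n$ and $\mathcal S=\{x\in\mathbb R^n:\|x\|_0\le n-1\}$, there are a strongly convex function $H$ with $M$-Lipschitz gradient and a starting point for which the iterates $x_1^k$ of iPALM are periodic and $\inf_{k\ge1}\operatorname{dist}(0,\partial F(x^k))>0$.*

*Proof.* **1. A travelling wave.** Let $n:=\lfloor\varepsilon^{-2}/200\rfloor$. We identify $\mathbb R^n$ with the sequences $X\colon\mathbb Z\to\mathbb R$ satisfying $X(t+n)=-X(t)$. Let $\delta$ be the one with $\delta(0)=1$ and $\delta(1)=\dots=\delta(n-1)=0$. Let $\Pi$ be the orthogonal projection onto the span of $\cos(\pi t/n)$ and $\sin(\pi t/n)$. For $r\in[\pi,2\pi]$, we set
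$$\lambda:=2\pi\varepsilon/n,\qquad\mu:=r\varepsilon/n,\qquad A:=\lambda(I-\Pi)+\mu\Pi.$$
For small $\varepsilon$, we have $\|A\|_{\mathrm{op}}=\lambda<1300\varepsilon^3$. We will find $r$ and a solution of
$$X(t)-(1+\alpha)X(t-1)+\alpha X(t-2)+(1+\beta)(AX)(t-1)-\beta(AX)(t-2)=\delta(t)\tag{21}$$
such that
$$X(0)=0,\qquad X(t)>1\quad\text{for }1\le t\le n-1.\tag{22}$$

This suffices. Indeed, set $u^k(j):=X(k-j)$. Since $A$ commutes with shifts and reflections, the vector (20) has the entries $(X-\delta)(k+1-j)$. One of them has modulus one, and all others have larger modulus. Its unique projection onto $\mathcal S$ is therefore $u^{k+1}$, and Lemma 6.1 applies.

**2. Solution of (21).** All limits below are for $\varepsilon\to0$ and are uniform in $r$ and $\beta$. The roots $\rho_1>\rho_2$ of
$$(\rho-1)(\rho-\alpha)+\lambda\big((1+\beta)\rho-\beta\big)\tag{23}$$
have the form $1-s$ with $s^2-(\varepsilon+(1+\beta)\lambda)s+\lambda=0$. As $\lambda=O(\varepsilon^3)$, they are real and satisfy $n(1-\rho_1)\to2\pi$ and $(1-\rho_2)/\varepsilon\to1$.

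For $A=\lambda I$, equation (21) is solved by the alternating periodization of the fundamental solution $(\rho_1^{t+1}-\rho_2^{t+1})/(\rho_1-\rho_2)$, $t\ge0$. For our matrix $A$, only the Fourier coefficients at the frequencies $\pm\pi/n$ have to be corrected. With $z:=\mathrm e^{-\mathrm i\pi/n}$ and $\sigma(\nu):=(1-z)(1-\alpha z)+\nu z(1+\beta-\beta z)$, we obtain $X(t)=S(t)-R(t)$ for $0\le t<n$, where
$$\begin{aligned}S(t)&:=\frac{\rho_1^{t+1}}{(\rho_1-\rho_2)(1+\rho_1^n)}+\frac2n\operatorname{Re}\Big[\mathrm e^{\mathrm i\pi t/n}\Big(\frac1{\sigma(\mu)}-\frac1{\sigma(\lambda)}\Big)\Big],\\R(t)&:=\frac{\rho_2^{t+1}}{(\rho_1-\rho_2)(1+\rho_2^n)}.\end{aligned}$$
These formulas also give
$$S(n)-R(n)=1-X(0).\tag{24}$$

We have $\frac n\varepsilon\sigma(\mu)\to\mathrm i\pi+r$, $\frac n\varepsilon\sigma(\lambda)\to\mathrm i\pi+2\pi$ and $\varepsilon R(0)\to1$. Consequently, $s\mapsto\varepsilon S(ns)$ converges in $C^1[0,1]$ to
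$$a_0\,\mathrm e^{2\pi(1-s)}+a(r)\cos\pi s+b(r)\sin\pi s,$$
where
$$a_0:=\frac1{1+\mathrm e^{2\pi}},\qquad a(r):=\frac{2r}{\pi^2+r^2}-\frac4{5\pi},\qquad b(r):=\frac{2\pi}{\pi^2+r^2}-\frac2{5\pi}\ge0.$$
In particular, $\varepsilon X(0)\to a(r)-a_0$. The function $a$ decreases strictly from $a(\pi)=\frac1{5\pi}>a_0$ to $a(2\pi)=0$. Thus, for small $\varepsilon$, the intermediate value theorem provides $r$ with $X(0)=0$. These values of $r$ converge to the solution $r_*$ of $a(r_*)=a_0$. The limit profile
$$\Phi(s)=a_0\big(\mathrm e^{2\pi(1-s)}+\cos\pi s\big)+b(r_*)\sin\pi s$$
is positive on $[0,1)$, and $\Phi'(1)\le-2\pi a_0<-\frac1{100}$.

**3. Proof of (22).** We fix a small absolute constant $\eta>0$ and then take $\varepsilon$ small. For $t\ge\eta n$, the term $R(t)$ is exponentially small in $1/\varepsilon$.

For $\eta n\le t\le(1-\eta)n$, the positivity of $\Phi$ gives $X(t)\ge c/\varepsilon>1$.

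On $[(1-\eta)n,n]$, the function $S-R$ has derivative at most $-\frac1{100\varepsilon n}\le-2\varepsilon$. By (24), it equals one at $t=n$. Hence $X(t)\ge1+2\varepsilon$ for $(1-\eta)n\le t\le n-1$.

Next, we use (21) for $t=1$. The entries of $AX$ are $O(\lambda/\varepsilon)=O(\varepsilon^2)$, and $X(-1)=-X(n-1)$. Therefore
$$X(1)=\alpha X(n-1)+O(\varepsilon^2)\ge(1-\varepsilon)(1+2\varepsilon)-O(\varepsilon^2)>1.$$
Finally, for $1\le t\le\eta n$, we have
$$X(t)-X(1)=R(1)(1-\rho_2^{t-1})+S(t)-S(1)\ge c\min(t-1,\varepsilon^{-1})-C\,\frac{t-1}{\varepsilon n},$$
with constants independent of $\eta$. This is nonnegative for small $\eta$ and $\varepsilon$. ∎

**Remark 6.3.** Under a constant gradient, the iteration moves with the effective step size $1/(\varepsilon\tau)$. In Theorem 4.2 this quantity may stay constant as $\alpha\to1$. By Theorem 6.2, any general guarantee under a sparsity constraint forces it to be $O(\varepsilon^2/M)$. Ill-conditioning is not the cause, since the matrix $A$ in the proof has condition number at most two. □

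### 6.2 Unions of Lines

Sparsity constraints are unions of coordinate subspaces. Theorem 5.4 does not extend to other unions of subspaces.

**Proposition 6.4.** *For every $\alpha\in(\frac12,1)$ there is a finite union $\mathcal S$ of lines through the origin of $\mathbb R^2$ with the following property. For all $\tau,M>0$ and $\beta\in[0,1]$, there are a strongly convex function $H$ with $M$-Lipschitz gradient and a starting point for which the iterates of iPALM grow exponentially.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\phi=\pi/m$, $\mathcal S=\bigcup_j\mathbb R\,\mathrm e^{\mathrm ij\phi}$, $A=\lambda I$ and $u^k=\rho^k\mathrm e^{\mathrm ik\phi}$. Then (20) equals $\zeta u^k$ with
$$\zeta=1+\alpha-\lambda(1+\beta)-(\alpha-\lambda\beta)\rho^{-1}\mathrm e^{-\mathrm i\phi}.$$
Its unique projection is $u^{k+1}$ if $\frac12\phi<\arg\zeta<\frac32\phi$ and $\rho=\operatorname{Re}(\zeta\mathrm e^{-\mathrm i\phi})$. For $\lambda=0$, the latter equation reads
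$$\rho^2-(1+\alpha)\rho\cos\phi+\alpha\cos2\phi=0.$$
At $\rho=1$, the left-hand side equals $(1-\cos\phi)(1-\alpha-2\alpha\cos\phi)$, which is negative for large $m$. So the larger root is simple and exceeds one. As $m\to\infty$, it tends to one, and $\arg\zeta/\phi\to\alpha\in(\frac12,1)$. We fix a large $m$. By continuity, both conditions remain valid with some $\rho>1$ for small $\lambda>0$, and Lemma 6.1 applies. ∎

## 7 Conclusions

We showed that iPALM and iSPALM converge for every inertial parameter $\alpha<1$ if the nonsmooth part consists of convex terms, orthogonality constraints and sparsity functions. Orthogonality allows step sizes of the same order as convexity. For sparsity, the largest step size that is safe in all dimensions has order $(1-\alpha)^{3+o(1)}$. For general semi-algebraic constraints, the threshold $\frac12$ cannot be raised.

Our upper and lower bounds differ by the factor $\log\frac2{1-\alpha}$ from Lemma 2.2, and we do not know whether it can be removed. We did not optimize the absolute constants. It also remains open whether rank constraints admit every $\alpha<1$. The proof of Proposition 5.2 relies on a fixed coordinate system and does not cover rotating singular vectors.

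## A Proof of Lemma 6.1

Let $\chi$ be a smooth function on $\mathbb R^{n+1}$ that equals one on the ball of radius $\frac14$ and vanishes outside the ball of radius $\frac12$. Choose $0<\kappa<M/\tau$ so small that (23) with $\lambda=\kappa$ has two distinct positive roots $\rho_1,\rho_2$. With $v:=u^0-Au^0-u^1$, we define
$$H(x,t):=\tau\Big(\tfrac12\langle x,Ax\rangle+\tfrac\kappa2(t-R)^2+\langle v,x\rangle\,\chi\big(\tfrac{(x,t)}{\kappa R}\big)\Big).$$
The Hessian of the last term is uniformly $O(1/R)$. Hence, for large $R$, the function $H$ is strongly convex with $M$-Lipschitz gradient, and the cutoff equals one near $(u^0,0)$ and $(u^1,0)$. The first iteration therefore gives $x^1=(u^1,\kappa R)$.

As long as the cutoff term vanishes at the evaluation points, the increments of the second block are
$$d_2^k=\kappa R\,\frac{\rho_1^k-\rho_2^k}{\rho_1-\rho_2}>0.$$
By induction, $z_2^k\ge x_2^k\ge\kappa R$ for all $k\ge1$, so the cutoff term never acts again. The first block thus follows (20), and $x_1^k=u^k$.

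Since $\mathcal S$ is a cone, its limiting normals at $u^k$ are orthogonal to $u^k$. This yields
$$\operatorname{dist}(0,\partial F(x^k))\ge\tau\,\frac{\langle u^k,Au^k\rangle}{\|u^k\|}\ge\tau\lambda_{\min}(A)\|u^k\|,\qquad k\ge1.\qquad∎$$
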